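# A Dichotomy for Computing Convex Decision Measures by Monotone Discernibility Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which average decision measures can be computed, exactly or approximately, by monotone aggregation of information about the pairs of objects discerned by a subset of attributes. For convex measures over a fixed set of decision classes we give a dichotomy. A measure which is affine on the distributions with any given support is computed by a monotone real circuit of quadratic size. For every other convex measure there are tables with $n$ objects and at most $n^3$ binary attributes on which such a circuit needs size $2^{n^{1/160}}$ even to approximate the loss of decision information within a factor below $n^{1/50}$. This covers the majority, Gini and entropy measures, already on consistent tables. It follows that, for each fixed $\varepsilon\in(0,1)$, the generalized decision is the only normalized decision function, up to its values at irrational distributions, whose $\varepsilon$-approximate criterion has such circuits of polynomial size. No complexity-theoretic assumption is used.

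## 1. Introduction

Rough set theory ([11]) offers two ways of judging a subset of attributes. The first one checks which pairs of objects the subset discerns, and aggregates the answers. A conjunction of the answers gives the discernibility function ([15]). Other aggregations give the positive region, the number of discerned pairs and partial tests ([8], [9], [10]). The second way averages a function of the decision distribution over the indiscernibility classes. It gives approximate reducts based on classification accuracy, on the Gini index or on entropy ([16], [17]).

For many exact reduction criteria, discernibility characteristics are known ([16], [18]). They make the methods of Boolean reasoning available, so one would like to have them for approximate criteria too. Ślęzak ([16]) set up a common framework, in which each normalized decision function $\phi$ induces both an exact criterion and a numeric measure. He suggested that convexity of the measure should correspond to some form of exact or approximate discernibility, and pointed to the relationship between the two ways of reduction as an open direction.

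We study this relationship under a broad definition of the first way. A criterion may use any discernibility tests, including those coming from auxiliary tables. It may combine them by arbitrary non-decreasing real operations, nested to any depth and chosen separately for each table. Thus we require only that discerning more never lowers an intermediate result. Convex measures never decrease when attributes are added, so each of them can be expressed like this. The question is how large the expression must be.

It turns out that there are only two possibilities. If a convex measure is affine on the distributions with any given support, then quadratic size suffices. Otherwise, on some tables, size exponential in a power of the number of objects is needed, even for approximating the loss within a polynomial factor. Among normalized decision functions, only the generalized decision falls on the first side. These are bounds on representation by monotone operations. The measures themselves are of course computable in polynomial time.

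Exponential gaps between monotone and general circuits have been known since [19]. The closest earlier result is the exponential monotone lower bound for bipartite perfect matching, due to Cavalar, Göös, Riazanov, Sofronova and Sokolov ([3]). It is relevant because, in a consistent table with two decisions, the number of errors of majority reasoning equals the size of a maximum matching of undiscerned objects with opposite decisions. However, the negative instances in [3] are random partitions into two blocks. Such a partition is an indiscernibility relation only if a single attribute induces it, so realizing them takes exponentially many attributes. We use sparse unions of stars instead, which polynomially many attributes do realize.

Our proof follows the approximation method ([1], [13]), in the probabilistic form developed in [4] and [14], with spread families as in [2]. Lower bounds for real gates go back to [12] (see also [6]). The new ingredients are a covering theorem for random stars, a lemma on orienting spread families of edges, and their translation to an arbitrary convex measure.

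Section 2 recalls decision measures and approximate reducts. Section 3 introduces discernibility circuits. Section 4 states the dichotomy, and Section 5 applies it to normalized decision functions. Section 6 lists the remaining questions. The lower bound is proved in the Appendices.

## 2. Decision Measures and Approximate Reducts

Let $\mathbf A=(U,A,d)$ be a decision table with objects $U$, conditional attributes $A$ and decision $d:U\to\{1,..,r\}$. A subset $B\subseteq A$ *discerns* objects $u,v$ iff $a(u)\ne a(v)$ for some $a\in B$. The classes of mutually undiscerned objects are called *$B$-classes*.

For a non-empty $Z\subseteq U$, let $\mu(Z)$ be the frequency distribution of $d$ on $Z$. Frequencies are rational, so throughout the paper *distributions* of decisions, and coefficients of their convex combinations, are rational.

**Definition 2.1.** A *decision measure* is a function $e$ from the distributions on $\{1,..,r\}$ to $[0,1]$. Its average and its *loss* are

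$$E_e(B)=\sum_{Z\text{ a }B\text{-class}}\frac{|Z|}{|U|}\,e(\mu(Z)),\qquad loss_e(B)=E_e(A)-E_e(B). \tag{1}$$

The measure is *convex* iff $e(\alpha s+(1-\alpha)s')\le\alpha e(s)+(1-\alpha)e(s')$ for all $s,s'$ and $\alpha\in[0,1]$.

For convex $e$, the function $E_e$ is non-decreasing with respect to inclusion. The average convexity assumption of [16] also restricts the case of equality. We do not need that restriction.

**Definition 2.2.** ([16]) A *normalized decision function*, written $\phi\in NDF$, maps distributions to distributions, for any finite number of decision values, so that

$$s[k]=0\Rightarrow\phi(s)[k]=0,\qquad s[k]\le s[l]\Rightarrow\phi(s)[k]\le\phi(s)[l]. \tag{2}$$

Its measure is $e_\phi(s)=\sum_k s[k]\phi(s)[k]$, and we write $E_\phi$ for the average. A subset $B$ *$\varepsilon$-approximately $\phi$-defines* $d$ iff

$$E_\phi(B)\ge(1-\varepsilon)E_\phi(A). \tag{3}$$

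Inclusion-minimal subsets with this property are the *$\varepsilon$-approximate $\phi$-decision reducts*.

By (2), $e_\phi(s)=1/k$ whenever $s$ is uniform on $k$ values.

**Example 2.1.** The generalized decision $\partial$ maps $s$ to the uniform distribution on its support. The majority function $m$ maps $s$ to the uniform distribution on its most frequent values. Together with the identity, they give the convex measures

$$e_\partial(s)=\frac1{|\operatorname{supp}s|},\qquad e_m(s)=\max_k s[k],\qquad e_{id}(s)=\sum_k s[k]^2 .$$

Here $1-E_m(B)$ is the $g_3$ error of the functional dependency $B\to d$ ([7]), and $1-E_{id}(B)$ is the conditional Gini index. Entropy reducts ([17]) correspond to the convex measure $e_H(s)=1-H(s)/\log_2 r$, where $H$ is the Shannon entropy in bits and $r\ge2$.

## 3. Discernibility Circuits

For $D\subseteq A$, put $\chi_D(B)=1$ if $B\cap D\neq\emptyset$, and $\chi_D(B)=0$ otherwise. When $D=\{a:a(u)\ne a(v)\}$ is an entry of the discernibility matrix, we write $\chi_{uv}$. This function tests whether $B$ discerns $u$ and $v$.

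**Definition 3.1.** A *monotone real circuit* is a finite sequence of real functions on a common domain. Each of them is either an *input*, or equals $\psi(f,g)$ for earlier functions $f,g$ and some $\psi:\mathbb R^2\to\mathbb R$ which is non-decreasing in both arguments. The circuit computes its last function, and its *size* is the length of the sequence.

A *discernibility circuit* is a monotone real circuit on the subsets of $A$, whose inputs are constants and functions $\chi_D$ for arbitrary $D\subseteq A$.

The operations $\psi$ need not be computable. It is enough to check their monotonicity on the finitely many arguments which occur, since they can then be extended to $\mathbb R^2$. Minima, maxima, thresholds, sums with non-negative weights and products of non-negative quantities are all allowed.

**Example 3.1.** The following have discernibility circuits of size $O(|U|^2)$:

1. The discernibility function $\min\{\chi_{uv}:d(u)\ne d(v)\}$, also after replacing $d$ by any other column. By Proposition 4.4 of [16], this covers exact $\phi$-decision reducts for all $\phi$ satisfying the exact discernibility assumption.
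2. Any non-negatively weighted count of discerned pairs.
3. The size of the positive region, $\sum_u\min\{\chi_{uv}:d(v)\ne d(u)\}$.

Empty minima are taken to be 1. If these quantities are computed in an auxiliary table with attributes $A$ and universe $U'$, the size is $O(|U'|^2)$.

## 4. Flat and Curved Decision Measures

**Definition 4.1.** A convex decision measure $e$ is *curved* iff there are distributions $s^+,s^-$ with the same support such that

$$e\Big(\frac{s^++s^-}2\Big)<\frac{e(s^+)+e(s^-)}2 . \tag{4}$$

Otherwise it is *flat*.

A convex function which meets a chord at its midpoint is affine along that chord. So $e$ is flat iff it is affine on the distributions with any given support. The measure $e_\partial$ is flat, while $e_m$, $e_{id}$ and $e_H$ are curved for $r\ge2$.

**Proposition 4.1.** *Let $e$ be a flat convex measure over a fixed number $r$ of decision values. In every table, $E_e$ is computed by a discernibility circuit of size $O(|U|^2)$. For $e_\partial$, the bound is independent of $r$.*

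**Proof:**
By flatness, for each non-empty $S\subseteq\{1,..,r\}$ there are numbers $w(k,S)$ such that $e(s)=\sum_{k\in S}s[k]w(k,S)$ whenever $\operatorname{supp}s=S$.

Let $s,s'$ have supports $S\subseteq S'$. Apply convexity to $(1-t)s+ts'$ and let $t\to0$. We get

$$\sum_{k\in S} s[k]w(k,S')\le\sum_{k\in S} s[k]w(k,S).$$

Letting $s$ approach a vertex gives $w(k,S')\le w(k,S)$ for $k\in S$.

Denote by $S_u(B)$ the set of decisions occurring in the $B$-class of $u$. Then

$$E_e(B)=\frac1{|U|}\sum_{u\in U}w(d(u),S_u(B)).$$

For $k\ne d(u)$, the bit $\beta_{u,k}=\min\{\chi_{uv}:d(v)=k\}$ equals 1 iff $k\notin S_u(B)$. Hence the summand for $u$ is a non-decreasing function of $r-1$ such bits. It can be computed from them in size depending only on $r$, as a maximum over subsets of the bits. All the bits together cost $O(|U|^2)$.

For $e_\partial$ we may assume that all $r$ decisions occur, so that $r\le|U|$. The summand is then $(r-\sum_{k\ne d(u)}\beta_{u,k})^{-1}$, which costs $O(r)$. □

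The next theorem is our main result.

**Theorem 4.1.** *Let $e$ be a curved convex decision measure. There are arbitrarily large tables $(U,A,d)$ with at most $|U|^3$ binary conditional attributes, and numbers $\xi=\Theta(|U|^{-1/2}\log|U|)$, with the following property. Every discernibility circuit $\Gamma$ such that*

$$\big[\,loss_e(B)\le\xi\ \wedge\ loss_e(B')\ge|U|^{1/50}\xi\,\big]\ \Rightarrow\ \Gamma(B)>\Gamma(B') \tag{5}$$

*for all $B,B'\subseteq A$ has size at least $2^{|U|^{1/160}}$.*

**Theorem 4.2.** *For the measures $e_m$, $e_{id}$ and $e_H$ over two decision values, the tables in Theorem 4.1 can be taken consistent, and the same for all three measures.*

**Proof:**
Both theorems are proved in Appendix 3. □

Condition (5) is a weak requirement. The circuit only has to order two subsets correctly when their losses lie far apart. In particular, (5) holds whenever

$$loss_e(B)\le-\Gamma(B)\le\kappa\cdot loss_e(B)\quad\text{for all }B,$$

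with some $\kappa<|U|^{1/50}$. By Example 3.1, an auxiliary table whose positive region or weighted count of discerned pairs satisfies (5) must have $2^{\Omega(|U|^{1/160})}$ objects.

## 5. NDF-based Approximate Criteria

We now pass from approximating the loss to recognizing condition (3) for a fixed $\varepsilon$.

**Lemma 5.1.** *If $\phi\in NDF$ differs from $\partial$ at some distribution and $e_\phi$ is convex, then $e_\phi$ is curved over some finite set of decision values.*

**Proof:**
For $s$ with support $S$, we have the identity (cf. Proposition 5.2 of [16])

$$e_\phi(s)-\frac1{|S|}=\frac1{2|S|}\sum_{k,l\in S}(s[k]-s[l])(\phi(s)[k]-\phi(s)[l]).$$

All terms are non-negative by (2). If $\phi(s)\neq\partial(s)$, then $\phi(s)[k]>\phi(s)[l]$ for some $k,l\in S$. This forces $s[k]>s[l]$, so $e_\phi(s)>1/|S|$.

Let $o$ be uniform on $S$. For small $t>0$, the distribution $s'=o-t(s-o)$ has support $S$, and so $e_\phi(s')\ge1/|S|$. The point $o$ lies strictly between $s'$ and $s$, and $e_\phi(o)=1/|S|$. Thus $e_\phi$ is not affine on this segment. □

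**Lemma 5.2.** *Fix $\phi\in NDF$ and $\varepsilon\in(0,1)$. Given a table with $n$ objects, put $W(B)=nE_\phi(B)$, and let $0\le t\le n$. There is a consistent table with $O(n)$ objects and attributes $A\cup\{a_0,a_1\}$ in which, for each $B\subseteq A$, the set $B\cup\{a_0\}$ satisfies (3) if $W(B)\ge t+1$, and violates it if $W(B)\le t$.*

**Proof:**
Fix an integer $k\ge2/(1-\varepsilon)$. Add a group of $kn$ objects spread evenly over $k$ decisions, and a group of $p$ objects with one decision. The old attributes are constant on each new group. Let $a_0$ name the group of an object, with the old objects forming a third group, and let $a_1$ be injective.

The new table is consistent, so its full attribute set has measure 1. Condition (3) for $B\cup\{a_0\}$ reads $W(B)+n+p\ge(1-\varepsilon)(n+kn+p)$, that is,

$$W(B)\ge T-\varepsilon p,\qquad\text{where } T=((1-\varepsilon)(1+k)-1)n>n.$$

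Take the largest integer $p\ge0$ with $T-\varepsilon p>t$. Then $T-\varepsilon p<t+1$ and $p=O(n)$. □

We say that $\Gamma$ *recognizes* condition (3) iff $\Gamma(B)\ge0$ exactly for the subsets which satisfy it.

**Theorem 5.1.** *Let $\phi\in NDF$ and $\varepsilon\in(0,1)$.*

1. *If $\phi=\partial$ on all rational distributions, then in every table (3) is recognized by a discernibility circuit of size $O(|U|^2)$.*
2. *Otherwise there are arbitrarily large consistent tables, with at most $|U|^3$ attributes and a number of decisions depending only on $\phi$ and $\varepsilon$, in which no discernibility circuit of size below $2^{|U|^{1/170}}$ recognizes (3).*

**Proof:**
The first part follows from Proposition 4.1.

For the second, suppose first that $e_\phi$ is convex. By Lemma 5.1, we can take a table with $n$ objects from Theorem 4.1. Put $t=n(E_\phi(A)-n^{1/50}\xi)$. We have $t\ge0$, since otherwise (5) would be vacuous and a constant circuit would satisfy it. For large $n$, the subsets in (5) satisfy $W(B)\ge t+1$ and $W(B')\le t$.

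Apply Lemma 5.2. If $\Gamma$ recognizes (3) in the new table, then $B\mapsto\Gamma(B\cup\{a_0\})$ is a discernibility circuit of the same size which satisfies (5). Its size is at least $2^{n^{1/160}}$, and the new table has $O(n)$ objects.

Now suppose that $e_\phi$ is not convex. A violated convexity inequality yields a table with one binary attribute $a$ such that $W(\emptyset)>W(\{a\})$. Replicate its objects so that the difference is at least 1, and apply Lemma 5.2 with $t=W(\{a\})$. Then $\{a_0\}$ satisfies (3), while $\{a_0,a\}$ does not. In this case no discernibility circuit of any size recognizes (3). □

**Remark 5.1.** The functions $m$ and $id$ have convex measures and satisfy the exact discernibility assumption ([16]). So even these two properties together do not give a small circuit for the approximate criterion. The restriction $\varepsilon>0$ is necessary. Indeed, by strict convexity of $e_{id}$, equality $E_{id}(B)=E_{id}(A)$ holds iff $B$ discerns all objects whose $A$-classes have different decision distributions.

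## 6. Conclusions

We determined which convex decision measures have polynomial-size discernibility circuits. They are the flat ones, whose averages depend only on the decision and the generalized decision of each object. For all other convex measures, polynomial size fails even when the loss is to be approximated within a polynomial factor. If discernibility is understood as monotone aggregation of tests, then the property which corresponds to it is flatness, and convexity alone is not enough.

Two questions remain. In Theorem 4.1 both levels of loss tend to zero as the table grows, and we do not know whether small circuits can estimate a curved measure within an arbitrarily small fixed additive error. Also, the exponents $1/50$ and $1/160$ were not optimized, and their best values are unknown.

## 7. Appendix 1 – Monotone Circuits and Spread Families

This appendix proves the version of the approximation method that we need (cf. [1], [4], [13], [14]). Let $X$ be a set with $N\ge1$ elements.

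**Definition 7.1.** A function $g:2^X\to\mathbb R$ is *$j$-local* iff $g(G)=\max\{g(T):T\subseteq G,\ |T|\le j\}$ for all $G$. A non-empty family $\mathcal F$ of sets is *$R$-spread* iff every set $T$ is contained in at most $R^{-|T|}|\mathcal F|$ of its members.

Local functions are non-decreasing.

**Lemma 7.1.** *Let $\ell\ge1$ be an integer, $R\ge1$ and $\eta=(N+1)^{-6\ell}$. Let $G^+$ contain each element of $X$ independently with probability $1/(4R)$. Let $G^-\subseteq X$ be a random set such that, for $1\le j\le2\ell$ and every $R$-spread family $\mathcal F$ of $j$-element sets,*

$$\Pr[G^-\text{ contains no member of }\mathcal F]\le\eta. \tag{6}$$

*Then every monotone real circuit $\Gamma$ of size $S$ with 1-local inputs satisfies*

$$\Pr[\Gamma(G^+)>\Gamma(G^-)]\le\tfrac13+2S\cdot4^{-\ell}.$$

**Proof:**
We first assign to each $2\ell$-local $g$ an $\ell$-local $g^*$ such that

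$$\Pr[g^*(G^-)>g(G^-)]\le4^{-\ell},\quad \Pr[g^*(G^+)<g(G^+)]\le4^{-\ell},\quad \Pr[g^*(G^+)\ne g^*(\emptyset)]\le\tfrac13. \tag{7}$$

Put $H=(N+1)^{2\ell}$. There are at most $H$ sets of size at most $2\ell$, so $g$ takes at most $H$ values.

*Closure.* Suppose that some $K$ with $|K|\le2\ell$ satisfies $\Pr[g(K\cup G^-)=g(K)]\le\eta$. Let $v$ be the least value of $g$ above $g(K)$, which exists because $\eta<1$. Replace $g(G)$ by $\max(g(G),v)$ for all $G\supseteq K$.

The new function is $2\ell$-local and takes no new values. It differs from the old one at $G^-$ only if $K\subseteq G^-$ and $g(G^-)=g(K)$, which has probability at most $\eta$. Repeat this step as long as possible. Each step raises the value at a set of size at most $2\ell$, so there are at most $H^2$ steps. The final function $\bar g\ge g$ thus differs from the original one at $G^-$ with probability at most $H^2\eta\le4^{-\ell}$.

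*Critical sets.* Call $T$ *critical* iff $\bar g(T)>\bar g(T')$ for all $T'\subsetneq T$. We claim that for $1\le j\le2\ell$ there are at most $R^j$ critical sets of size $j$.

Suppose that their family $\mathcal F$ is larger. Take an inclusion-maximal $K$ contained in at least $R^{-|K|}|\mathcal F|$ members. Then $|K|<j$, because $|\mathcal F|>R^j$. By maximality, the family $\{T\setminus K:K\subseteq T\in\mathcal F\}$ is $R$-spread. By (6), with probability at least $1-\eta$ the set $K\cup G^-$ contains a critical proper superset of $K$, and then $\bar g(K\cup G^-)>\bar g(K)$. So the closure could be continued, a contradiction.

*Truncation.* Put $g^*(G)=\max\{\bar g(T):T\subseteq G,\ |T|\le\ell\}$. The first inequality in (7) holds since $g^*\le\bar g$. Each value $\bar g(G)$ is attained on a critical subset of $G$ of size at most $2\ell$. By the claim, $G^+$ contains a critical set of size $j\ge1$ with probability at most $4^{-j}$. Summing over $j>\ell$ and over $j\ge1$ gives the other two inequalities.

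*The circuit.* Approximate an input $f$ by $\tilde f=f^*$, and a function $f=\psi(f_1,f_2)$ by $\tilde f=(\psi(\tilde f_1,\tilde f_2))^*$. This is well defined, since a non-decreasing function of two $\ell$-local functions is $2\ell$-local.

By (7) and induction along the circuit, outside an event of probability $2S4^{-\ell}$ all its functions satisfy $f(G^+)\le\tilde f(G^+)$ and $\tilde f(G^-)\le f(G^-)$. Outside a further event of probability at most $1/3$,

$$\Gamma(G^+)\le\tilde\Gamma(G^+)=\tilde\Gamma(\emptyset)\le\tilde\Gamma(G^-)\le\Gamma(G^-).\qquad\square$$

## 8. Appendix 2 – Coverings by Random Stars

From now on $X=V^+\times V^-$ is the edge set of a complete bipartite graph. A star can cover an edge from either end. The next lemma chooses the ends so that the centers remain spread. It applies the density-restoring partition of [5] repeatedly, each time to the parts produced in the previous round.

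**Lemma 8.1.** *Let $M=(M_1,..,M_j)$ be a random sequence of edges such that, for each $I\subseteq\{1,..,j\}$, every value of $(M_i)_{i\in I}$ has probability at most $R^{-|I|}$. Let $\tau\ge1$ and $2j\tau^2\le R$. Then there is an event $\Omega_0$ of probability at least $1/2$, and on it a choice of an end $w_i$ of each $M_i$, such that for each $I$ every value of $(w_i)_{i\in I}$ has probability at most $(j/\tau)^{|I|}$ conditionally on $\Omega_0$.*

**Proof:**
We build families $\mathcal P_0,..,\mathcal P_j$ of disjoint events, called parts. Each part $P$ has a set $J(P)$ of *open* positions, such that $M_i$ is constant on $P$ for $i\in J(P)$. The *items* of $P$ are the $2|J(P)|$ pairs $(i,x)$, where $i\in J(P)$ and $x$ is an end of $M_i$. The parts of $\mathcal P_0$ are the single values of $M$ of positive probability, with all positions open.

In round $k$ we group parts of $\mathcal P_{k-1}$. Let $\Omega$ be the union of those not yet used. For a set $F$ of items, let $\Omega_F$ be the union of the unused parts whose items include $F$. While $\Pr[\Omega]>1/(2j)$, choose an inclusion-maximal $K$ with

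$$\Pr[\Omega_K]\ge\tau^{-|K|}\Pr[\Omega]. \tag{8}$$

Such a set exists, since $\emptyset$ satisfies (8). Make $P'=\Omega_K$ a part of $\mathcal P_k$ and mark its constituents as used. Its open positions are those with both items in $K$. For each constituent $P$ and each $i\in J(P)\setminus J(P')$, *select* an item $(i,w_i)\notin K$ of $P$. When $\Pr[\Omega]\le1/(2j)$, discard $\Omega$ and end the round.

If $J(P)\ne\emptyset$, then $J(P')\subsetneq J(P)$. Indeed, otherwise $K$ consists of all items of $P$, and (8) gives

$$R^{-|J(P)|}\ge\Pr[P']>\tau^{-2|J(P)|}/(2j),$$

contrary to $R\ge2j\tau^2$. So after $j$ rounds all ends $w_i$ have been selected on $\Omega_0=\bigcup\mathcal P_j$. The discarded events have total probability at most $1/2$.

For any set $F$ of items, the probability, conditional on $P'$, that all of $F$ is selected in round $k$ is at most $\tau^{-|F|}$. It is zero if $F$ meets $K$. Otherwise, for non-empty $F$, maximality of $K$ and (8) give

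$$\Pr[\Omega_{K\cup F}]\le\tau^{-|K|-|F|}\Pr[\Omega]\le\tau^{-|F|}\Pr[P'].$$

Each part of $\mathcal P_k$ is a union of whole parts of $\mathcal P_{k-1}$, and the selection in round $k$ is constant on each of these. By induction on $k$, conditionally on any part of $\mathcal P_k$, given sets $F_1,..,F_k$ are selected in rounds $1,..,k$, respectively, with probability at most $\tau^{-|F_1|-\dots-|F_k|}$. Finally, $|I|$ prescribed items can be distributed among the rounds in $j^{|I|}$ ways. □

Let $q$ be a large prime, and let $V^+,V^-$ be disjoint copies of $\mathbb F_q^6$. Put

$$n=q^6,\qquad N=n^2,\qquad \rho=q^{-3},\qquad R=q^{71/8},\qquad \ell=\lfloor q^{1/25}\rfloor .$$

The space $\mathbb F_q^6$ has $\Lambda=q^5(q^6-1)/(q-1)$ affine lines, so $q^{10}\le\Lambda\le2q^{10}$. Each point lies on $\Lambda q^{-5}$ lines, and two distinct points lie on exactly one.

A *star* consists of a *center* $w\in V^+\cup V^-$ and a line on the opposite side. Its $q$ edges join $w$ to the points of that line. Pick each star independently with probability $\rho/\Lambda$, and let $G^-$ be the set of all edges of the picked stars.

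**Theorem 8.1.** *For large $q$, the random set $G^-$ satisfies (6).*

**Proof:**
Put $h=\lceil6\ell\log_2(N+1)\rceil$ and $\rho_0=\rho/(2\ell h)$. The picked family can be coupled to contain $2\ell h$ independent families, each including every star independently with probability $\rho_0/\Lambda$. It suffices to show that $j$ such families cover a member of $\mathcal F$ with probability at least $1/2$. Then $h$ independent trials all fail with probability at most $2^{-h}\le\eta$.

Order each member of $\mathcal F$ arbitrarily, and let $M$ be a uniformly chosen member. Apply Lemma 8.1 with $\tau=\sqrt{R/(4\ell)}$, and put $Q=\tau/(2\ell)$. Let $z_i$ be the end of $M_i$ other than $w_i$. Denote by $\nu$ the law of $((w_i,z_i))_{i\le j}$ conditional on $\Omega_0$.

Take disjoint $I,J\subseteq\{1,..,j\}$. Prescribe $(w_i,z_i)$ for $i\in I$, and $w_i$ for $i\in J$. The $\nu$-probability of these values has two upper bounds:

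$$2\,n^{|J|}R^{-|I|-|J|}\qquad\text{and}\qquad Q^{-|I|-|J|}.$$

The first follows from $R$-spreadness by summing over $z_i$, $i\in J$, with the factor 2 paying for the conditioning. The second comes from Lemma 8.1. Taking their geometric mean with weights $5/6$ and $1/6$, we bound the probability by

$$2\,q^{5|J|}\big(R^{-5/6}Q^{-1/6}\big)^{|I|+|J|}. \tag{9}$$

Let $Y_i(w,z)$ be the number of stars in the $i$-th family which have center $w$ and whose line contains $z$. Its mean is $p=\rho_0q^{-5}$. The covariance of two such counts is at most $\rho_0/\Lambda$ times the number of stars counted by both. So it is zero for different centers, at most $\rho_0q^{-10}$ for equal centers and different points, and at most $p$ for equal pairs. Hence

$$\frac{\mathbb E[Y_i(w,z)Y_i(w',z')]}{p^2}\le1+\frac{\mathbf 1[w=w']}{\rho_0}+\frac{\mathbf 1[(w,z)=(w',z')]}{p}. \tag{10}$$

Define

$$Y=\mathbb E_\nu\prod_{i=1}^j\frac{Y_i(w_i,z_i)}p .$$

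Then $\mathbb EY=1$, and $Y>0$ implies that a member of $\mathcal F$ is covered.

To bound $\mathbb EY^2$, take two independent samples from $\nu$, multiply (10) over $i$ and expand. Let $I$ be the positions using the last term of (10), and $J$ those using the middle term. The choice $I=J=\emptyset$ contributes 1. By (9), any other choice contributes at most $2\sigma^{|I|+|J|}$, where

$$\sigma=\frac{q^5R^{-5/6}Q^{-1/6}}{\rho_0}=O\big(\ell^{5/4}h\,q^8R^{-11/12}\big)=O\big(\ell^{9/4}q^{-13/96}\log q\big).$$

We have $\ell\sigma=O(q^{13/100-13/96}\log q)\to0$. Therefore, for large $q$,

$$\mathbb EY^2\le1+2\big((1+2\sigma)^{2\ell}-1\big)\le2 .$$

By the Cauchy–Schwarz inequality, $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$. □

## 9. Appendix 3 – The proof of Theorems 4.1 and 4.2

We keep the notation of Appendix 2, and take $G^+$ as in Lemma 7.1.

**The table.** For Theorem 4.1, take $s^+,s^-$ from (4), with a common denominator $b$. For Theorem 4.2, take $s^+=\langle1,0\rangle$, $s^-=\langle0,1\rangle$ and $b=1$.

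Each vertex of $V^\pm$ is represented by $b$ objects, with decision distribution $s^\pm$ and identical conditional values. The attributes are the indicators of single vertices and the indicators of the vertex sets of all stars. Thus $|U|=2bn$ and $|A|=2n+2n\Lambda\le|U|^3$. The $A$-classes correspond to the vertices. In the case of Theorem 4.2 the table is consistent.

**Costs.** For a non-empty set $Z$ with $c^+$ vertices in $V^+$ and $c^-$ vertices in $V^-$, put

$$cost(Z)=c^+e(s^+)+c^-e(s^-)-|Z|\,e\Big(\frac{c^+s^++c^-s^-}{|Z|}\Big).$$

Regarding $B$-classes as sets of vertices, we have

$$2n\cdot loss_e(B)=\sum_{Z\text{ a }B\text{-class}}cost(Z). \tag{11}$$

Singletons cost 0, and always $cost(Z)\le|Z|$. By convexity, cost is non-negative and superadditive on disjoint unions. We claim that, for a constant $\gamma>0$ and all large $q$,

$$cost(\text{edge})\ge\gamma,\qquad cost(\text{star})\le2\log_2q. \tag{12}$$

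In the case of Theorem 4.1, the first inequality is (4). For the second, let $g(t)=e(s^++t(s^--s^+))$. The supports of $s^\pm$ coincide and their positive coordinates are at least $1/b$, so $g$ is defined at $t=-1/b$. For $0<t\le1$, convexity gives

$$\frac{g(0)-g(t)}t\le b\,\big(g(-1/b)-g(0)\big)\le b.$$

Hence a star with center in $V^-$ costs

$$(q+1)\Big(g(0)-g\big(\tfrac1{q+1}\big)\Big)+g(1)-g(0)\le b+1.$$

Stars with centers in $V^+$ are treated symmetrically.

In the case of Theorem 4.2, an edge costs $1$, $1$ and $2$ for $e_m$, $e_{id}$ and $e_H$, respectively. A star costs $1$, $2q/(q+1)$ and at most $\log_2(q+1)+2$, respectively. This proves (12).

**From graphs to attribute subsets.** For $G\subseteq X$, let $B(G)$ be the set of attributes which take equal values at both ends of every edge of $G$. Each edge of $G$ then lies inside a $B(G)$-class. Put

$$\xi=25\,q^{-3}\log_2q=\Theta(|U|^{-1/2}\log|U|).$$

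**The loss of $B(G^+)$ is large.** The number of edges of $G^+$ is binomial with mean $\theta=n^2/(4R)=q^{25/8}/4$. The expected number of pairs of its edges sharing a vertex is at most $\theta^2/n=o(\theta)$. So, with probability $1-o(1)$, the graph $G^+$ contains $\theta/2$ disjoint edges. By (11), (12) and superadditivity, we then have

$$loss_e(B(G^+))\ge\frac{\gamma\theta}{4n}=\frac{\gamma\,q^{1/8}}{400\log_2q}\,\xi\ge|U|^{1/50}\xi .$$

The last step holds for large $q$, because $|U|^{1/50}=O(q^{3/25})$ and $3/25<1/8$.

**The loss of $B(G^-)$ is small.** Call a picked star *isolated* iff it shares no vertex with another picked star. The indicator of an isolated star belongs to $B(G^-)$, and the star is connected, so it forms a class. Likewise, a vertex outside all picked stars forms a singleton class. The remaining classes consist of vertices of non-isolated picked stars, and their total cost is at most the number of these vertices.

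The expected number of picked stars is $2n\rho=2q^3$. Each vertex belongs to $(q+1)\Lambda$ stars, so a given picked star is non-isolated with probability at most $(q+1)^2\rho$. By (11) and (12), for large $q$,

$$\mathbb E\big[2n\cdot loss_e(B(G^-))\big]\le4q^3\log_2q+2q^3(q+1)^3\rho\le5q^3\log_2q .$$

By Markov's inequality, $loss_e(B(G^-))\le\xi$ with probability at least $9/10$.

**The circuit.** Let a discernibility circuit $\Gamma$ of size $S$ satisfy (5), and put $\Gamma'(G)=-\Gamma(B(G))$. The two estimates above give, for large $q$,

$$\Pr[\Gamma'(G^+)>\Gamma'(G^-)]\ge\tfrac9{10}-o(1)\ge\tfrac56 . \tag{13}$$

We build a monotone real circuit for $\Gamma'$. For $a\in A$, let $f_a(G)=0$ if $a$ separates the ends of some edge of $G$, and $f_a(G)=-1$ otherwise. This function is 1-local. For non-empty $D$ we have

$$-\chi_D(B(G))=\min_{a\in D}f_a(G),$$

while $\chi_\emptyset$ is constant. Negate the constants of $\Gamma$, and replace each operation $\psi(x,y)$ by the non-decreasing operation $-\psi(-x,-y)$. The resulting circuit computes $\Gamma'$, has 1-local inputs and has size at most $2|A|S$.

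By Theorem 8.1, Lemma 7.1 applies to this circuit. Together with (13), it gives $2|A|S\ge4^\ell/4$. Since $\ell=\lfloor q^{1/25}\rfloor$ and $|U|^{1/160}=O(q^{3/80})$, we conclude that

$$S\ge\frac{4^\ell}{8|U|^3}\ge2^{|U|^{1/160}}$$

for all large primes $q$. □
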